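# Global Convergence via Unbounded Initialisation: Training Brownian Kernel and ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that proximal gradient descent trains the Brownian kernel neural network (BKerNN) of Follain and Bach to global optimality. On every data set, with a large but finite number of Gaussian particles and small vanishing step-sizes, the objective converges with high probability to the exact optimum of the infinite-width problem. No noise is added, and we assume neither smoothness, nor generic data, nor convergence of the trajectory. The analysis also covers mean-field ReLU networks with frozen output signs. The cost is governed by the tail $p(r)=\mathbb P(\|w\|\ge r)$ of the initialisation. A width and a training time given by $k$ iterations of $t\mapsto C/p(Ct)$ suffice, where $k$ is the number of spurious critical values, which we show to be finite. Conversely, for every $k$, there is a planar data set on which $k$ such iterations are necessary. A rotation-invariant initialisation of BKerNN therefore succeeds on all data sets if and only if it is unbounded. As its scale $\sigma$ tends to zero, the cost can be a tower of exponentials for Gaussian particles, whereas it is polynomial in $1/\sigma$ for Student particles.

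## 1. Introduction

Methods that learn their own features are usually justified in two separate steps. Statistical theory describes the global minimiser of a regularised empirical risk, and a gradient method is then run on a non-convex parameterisation in the hope of finding it. The Brownian kernel neural network (BKerNN) of Follain and Bach (2024) was designed with both steps in mind. Given inputs $x_1,\dots,x_n\in\mathbb R^d$ and responses $Y\in\mathbb R^n$, it learns a distribution $\nu$ of projections. With the square loss and the basic penalty, its objective is $\lambda/2$ times

$$F(\nu)=Y^\top\Pi\,(\Pi K_\nu\Pi+n\lambda I)^{-1}\,\Pi Y+\int\|w\|\,d\nu(w),\qquad K_\nu=\int K^{(w)}d\nu(w).\tag{1}$$

Here $\Pi$ is the centring matrix and $K^{(w)}_{il}=(|w^\top x_i|+|w^\top x_l|-|w^\top(x_i-x_l)|)/2$. In practice, $\nu$ is uniform on $m$ particles, which are drawn from $\mathcal N(0,I_d/d)$ and moved by proximal gradient descent.

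The Brownian kernel was chosen because $K^{(w)}$ is positively $1$-homogeneous in $w$. Follain and Bach argued by analogy with smooth networks, and observed in experiments, that this protects against local minima. Since $K^{(w)}$ is not differentiable, they left a convergence guarantee as an open problem (their Section 3.2).

In this work, we solve this problem and show what determines the required width and training time.

- **Global convergence (Theorem 10).** From any unbounded rotation-invariant initialisation, finitely many particles attain the infinite-width optimum, on every data set.
- **Its cost (Theorem 12).** The iterated tail that appears in this guarantee is unavoidable. In particular, homogeneity alone is not enough: bounded initialisations can fail at every width, including infinite width.

The mechanism is specific to homogeneity of degree one. The speed of a particle is bounded independently of its norm, so particles that start far away keep their direction for a long time. They form a reserve, part of which is used up each time the objective leaves a plateau. Our approach builds on three lines of work.

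**Mean-field limit.** Chizat and Bach (2018) showed that the gradient flow of a smooth, infinitely wide homogeneous model can only converge to a global minimiser, under a Sard-type condition. Wojtowytsch (2020) treated ReLU networks with regular population distributions, and Petit et al. (2026) treated non-homogeneous activations. These results assume that the flow, or its potential, converges. We borrow from them the idea that particles cannot leave a region where the first variation is negative. Petit et al. (2026, Remark 3) also suggest that covering all directions at large radius should suffice in one of their settings. Quantitative guarantees are available with added noise (Nitanda et al., 2022), with creation of particles (De Castro et al., 2026), or for smooth non-degenerate problems whose directions move slowly (Chizat, 2022).

**Non-smooth activations.** On a finite data set, kinks can empty whole sets of directions in finite time. Boursier and Flammarion (2025) used this to show that ReLU networks with both layers trained can fail at every width. With frozen output weights, zero loss is reached in the lazy scaling (Du et al., 2019), and in the mean-field scaling for linearly independent inputs (Chen et al., 2022). We rely on convexity within an activation pattern, which underlies the work of Pilanci and Ergen (2020) and the description of stationary points by Wang et al. (2022). Our handling of non-smooth dynamics follows Davis et al. (2020) and Bolte and Pauwels (2021).

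**Kernel learning by variable projection.** BKerNN solves for its outer layer exactly. For related schemes, Huang et al. (2025) proved convergence to critical points with analytic kernels, and Barboni et al. (2025) obtained rates in a teacher–student limit with vanishing regularisation. Neither result gives global optimality for Equation (1).

### 1.1 Plan of the Paper and Notations

Section 2 defines the models and their dynamics. Section 3 proves global convergence, and Section 4 the lower bound. All lemmas are proved in Appendix A.

We write $[m]=\{1,\dots,m\}$, $a_\pm=\max(\pm a,0)$ and $\operatorname{sign}(0)=0$. The norm $\|\cdot\|$ is Euclidean, $\partial$ is the convex subdifferential, and $W_1$ is the Wasserstein distance. All measures are probability measures with a finite first moment. Rotation-invariant means invariant under the orthogonal group.

The initialisation law is $\pi$, with tail $p(r)=\pi(\|w\|\ge r)$. At *width* $m<\infty$, the initial measure $\nu_0$ is the empirical measure of $m$ independent draws from $\pi$. At width $m=\infty$, it is $\pi$. The *iterated tail* is

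$$T_0(C)=C,\qquad T_{i+1}(C)=\frac{C}{p\big(C\,T_i(C)\big)},\tag{2}$$

with $1/0=\infty$ and $p(\infty)=0$.

## 2. One-Homogeneous Particle Models

We first isolate the structure shared by BKerNN and ReLU networks, and then define the algorithm and its continuous-time limit.

### 2.1 A Common Objective

**Definition 1 (Polyhedral Particle Problem).** *Let $\mathcal Z$ be a subspace of $\mathbb R^n$, $Y\in\mathbb R^n$, $\kappa>0$, and $R$ a seminorm on $\mathbb R^d$. For $e\in[N]$, let $\psi_e(w)=(u_e^\top w)_+$ with $u_e\in\mathbb R^d$, and let $b_e$ be a polynomial on $\mathcal Z$ with $b_e(0)=0$. Set*

$$D(z)=2Y^\top z-\kappa\|z\|^2,\qquad V_z=R+\sum_e b_e(z)\psi_e,\qquad F(\nu)=\max_{z\in\mathcal Z}\Big\{D(z)+\int V_z\,d\nu\Big\}.$$

*We require $z\mapsto V_z(w)$ to be concave for every $w$. The maximiser $z(\nu)$, called the residual, is then unique. We also require $|b_e(z(\nu))|\le C(1+\int\|w\|d\nu)$ for some constant $C$. We write $F^*=\inf_\nu F(\nu)$.*

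**BKerNN.** Take $\mathcal Z=\{z:\sum_iz_i=0\}$, $\kappa=n\lambda$, $R=\|\cdot\|$ and

$$V_z(w)=R(w)-z^\top K^{(w)}z=R(w)+\sum_{i,l}z_iz_l\big(w^\top(x_i-x_l)\big)_+.$$

This is concave in $z$ because $K^{(w)}$ is positive semi-definite. The residual $z(\nu)=(\Pi K_\nu\Pi+n\lambda I)^{-1}\Pi Y$ is bounded, and $F$ is Equation (1). Any other norm, such as $\ell_1$, may serve as $R$.

**ReLU networks.** Let a particle be a pair $w=(w',w'')\in\mathbb R^{2d}$, and let $f_\nu(x)=\int[(x^\top w')_+-(x^\top w'')_+]\,d\nu$. For $\lambda\ge0$, consider

$$F(\nu)=\frac1n\sum_i\big(Y_i-f_\nu(x_i)\big)^2+\lambda\int(\|w'\|+\|w''\|)\,d\nu.$$

This fits Definition 1 with $\mathcal Z=\mathbb R^n$, $\kappa=n$, coefficients $b_e(z)=\mp2z_i$, and $z(\nu)_i=(Y_i-f_\nu(x_i))/n$.

**Lemma 2 (Duality Inequality).** *For every $\nu$ and every $z\in\mathcal Z$,*

$$F(\nu)\ge D(z)+\int V_z\,d\nu+\kappa\|z-z(\nu)\|^2.\tag{3}$$

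*In particular, $F(\nu)\ge\int R\,d\nu+\kappa\|z(\nu)\|^2\ge0$. Both $F$ and $z(\cdot)$ are uniformly $W_1$-continuous on sets of measures with bounded first moments.*

### 2.2 Optimisation Procedure

One step of size $\gamma>0$ from $\nu$ moves each particle $w$ to

$$w^+=\operatorname{prox}_{\gamma R}\Big(w-\gamma\sum_e b_e(z(\nu))\,\mathbf 1_{u_e^\top w>0}\,u_e\Big).\tag{4}$$

For BKerNN, this is the update of Follain and Bach (2024, Algorithm 1) with their step-size set to $2m\gamma/\lambda$. A *run* is a sequence of such steps whose sizes have infinite sum. The *time* of an iterate is the sum of the preceding step-sizes.

To describe small steps, we introduce the set of generalised gradients

$$\mathcal A(w,z)=\partial R(w)+\sum_e b_e(z)\,\partial\psi_e(w).$$

**Definition 3 (Flow).** *A flow is a random path $(w_t)_{t\ge0}$, Lipschitz on each bounded interval with a deterministic constant, such that almost surely $-\dot w_t\in\mathcal A(w_t,z_t)$ for almost every $t$. Here $\nu_t$ is the law of $w_t$ and $z_t=z(\nu_t)$. We write $F_t=F(\nu_t)$.*

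A system of $m$ particles is the case where the path is chosen uniformly among $m$ paths. Flows need not be unique, and our guarantees hold for all of them.

**Lemma 4 (Calculus Along a Flow).** *Every flow has the following properties.*

1. *Almost surely, for almost every $t$, we have $\frac{d}{dt}V_z(w_t)=g^\top\dot w_t$ for all fixed $z\in\mathcal Z$ and all $g\in\mathcal A(w_t,z)$.*
2. *For $s\le t$, we have $F_s-F_t=\int_s^t\mathbb E\|\dot w_r\|^2dr$.*
3. *If $\mathbb E\|w_0\|^2\le B$, then $F_0\le L$, $\|\dot w_t\|\le L$, and $\mathbb E\|w_t\|^2\le L\max(1,t)$, where $L$ depends only on the problem and on $B$.*

**Lemma 5 (Limit of Small Step-Sizes).** *Consider a sequence of runs with uniformly bounded initial second moments and largest step-sizes tending to zero. Interpolate their particles linearly in time. Then a subsequence converges in law to a flow, and its objective values converge locally uniformly in time. In particular, a flow exists from every $\nu_0$ with a finite second moment.*

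## 3. Convergence Analysis

We show that the objective can stall at only finitely many values, and that the tail of the initialisation limits the time spent at each suboptimal one.

### 3.1 Critical Residuals

The first lemma replaces the Sard-type conditions of the smooth theory. It says that particles cannot move slowly in the region where $V_{\bar z}$ is negative, even close to its boundary.

**Lemma 6 (Sharpness).** *There is a finite family of Borel subsets of $\mathbb R^d$ with the following property. For each $\bar z\in\mathcal Z$, there are a member $S(\bar z)\supset\{V_{\bar z}<0\}$ and numbers $\eta,\rho>0$ such that, whenever $\|z-\bar z\|\le\rho$, the function $V_z-V_{\bar z}$ is $\eta$-Lipschitz and*

$$\|g\|\ge\eta\qquad\text{for all }w\in S(\bar z),\ g\in\mathcal A(w,z).$$

A few very distant particles can contribute substantially to the predictor. We therefore weight the usual measure of stationarity by the norm, and set

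$$\mathcal E(\nu)=\int\|w\|\operatorname{dist}\big(0,\mathcal A(w,z(\nu))\big)\,d\nu(w).$$

**Definition 7 (Critical Residuals).** *A vector $\bar z$ is critical if $z(\nu^i)\to\bar z$ and $\mathcal E(\nu^i)\to0$ for some sequence of measures $\nu^i$. It is spurious if, in addition, $D(\bar z)>F^*$. A measure $\nu$ is $\zeta$-near $\bar z$ if $\|z(\nu)-\bar z\|$, $|F(\nu)-D(\bar z)|$ and $\mathcal E(\nu)$ are all at most $\zeta$.*

**Lemma 8 (Finitely Many Plateaus).**

1. *The set $\mathcal C$ of critical residuals is finite.*
2. *For each $\zeta>0$, there is $\zeta'>0$ such that every $\nu$ with $\mathcal E(\nu)\le\zeta'$ is $\zeta$-near a critical residual.*
3. *Every critical $\bar z$ satisfies $D(\bar z)\ge F^*$. If $\bar z$ is spurious, then $V_{\bar z}$ takes a negative value.*

### 3.2 Leaving a Plateau

A small decrease of the objective does not by itself keep the residual in place, since a slow drift could accumulate over a long time. The next proof excludes such a drift. This is why we need not assume that the flow converges.

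**Theorem 9 (Time Spent on a Plateau).** *Let $\bar z$ be spurious and $B>0$. There are $A,\zeta_0>0$ such that the following holds for $0<\zeta\le\zeta_0$. Suppose that a flow with $\mathbb E\|w_0\|^2\le B$ is $\zeta$-near $\bar z$ at a time $s>0$, and that $q=\nu_0(V_{\bar z}\le-As)$ is positive. Then*

$$F_{s+A/q}<D(\bar z)-\zeta.$$

**Proof of Theorem 9.** Take $\eta,\rho$ from Lemma 6 and $L$ from Lemma 4, and let $M$ be a Lipschitz constant of $V_{\bar z}$. Choose $\zeta_0<\rho$ with $\zeta_0(1+3M/\eta)<\kappa\rho^2$, and $A>\max(ML,2\zeta_0/\eta^2)$. Put $t=s+A/q$ and suppose that $F_t\ge D(\bar z)-\zeta$. Then

$$\int_s^t\mathbb E\|\dot w_r\|^2dr\le2\zeta.\tag{5}$$

We first show that $\|z_r-\bar z\|<\rho$ throughout $[s,t]$. Otherwise, let $t'\in(s,t]$ be the first time at which equality holds, and let $\phi=(V_{\bar z})_-$. Lemma 6 gives

$$\mathbb E\phi(w_s)\le M\int_{S(\bar z)}\|w\|\,d\nu_s\le\frac M\eta\,\mathcal E(\nu_s)\le\frac{M\zeta}\eta.$$

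The derivative of $r\mapsto\phi(w_r)$ vanishes almost everywhere on the set where $\phi(w_r)=0$. On the rest of $[s,t']$, Lemma 6 gives $\|\dot w_r\|\ge\eta$. In both cases,

$$\frac d{dr}\phi(w_r)\le\frac M\eta\|\dot w_r\|^2.$$

With Equation (5), this yields $\mathbb E\phi(w_{t'})\le3M\zeta/\eta$. Equation (3) then gives

$$\kappa\rho^2\le F_{t'}-D(\bar z)+\mathbb E\phi(w_{t'})\le\zeta(1+3M/\eta),$$

which contradicts the choice of $\zeta_0$.

Lemma 6 thus applies on all of $[s,t]$. At almost every time $r$ with $V_{\bar z}(w_r)<0$, we use Lemma 4 with $z=z_r$ and the Lipschitz bound on $V_{\bar z}-V_{z_r}$ to obtain

$$\frac d{dr}V_{\bar z}(w_r)\le-\|\dot w_r\|^2+\eta\|\dot w_r\|\le0.$$

A particle with $V_{\bar z}(w_s)<0$ therefore stays in $\{V_{\bar z}<0\}$ until time $t$, and its speed is at least $\eta$. Since $V_{\bar z}(w_s)\le V_{\bar z}(w_0)+MLs$, these particles have probability at least $q$. The integral in Equation (5) is then at least $q\eta^2(t-s)=A\eta^2>2\zeta$, a contradiction. ∎

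### 3.3 Convergence to the Global Minimum

We can now state our main guarantee.

**Theorem 10 (Global Convergence).** *Consider any polyhedral particle problem, and let $k$ be the number of distinct values $D(\bar z)$ over its spurious residuals. For $\varepsilon>0$ and $\delta\in(0,1)$, there is a constant $C$, depending only on the problem, $\varepsilon$ and $\delta$, with the following property.*

*Let $\pi$ be rotation-invariant, with unbounded support and $\int\|w\|^2d\pi\le1$. Put $T=T_k(C)<\infty$. At any width $m\in[T,\infty]$, the following statements hold with probability at least $1-\delta$.*

1. ***Flows.** Every flow from $\nu_0$ satisfies $F_T\le F^*+\varepsilon$ and $\lim_{t\to\infty}F_t=F^*$.*
2. ***Small steps.** In every run with step-sizes at most $\gamma_0$, the first iterate after time $T$ satisfies $F\le F^*+\varepsilon$.*
3. ***Vanishing steps.** Suppose that $m<\infty$ and that $R$ is a norm. Then $F\to F^*$ along every run whose step-sizes are at most $\gamma_1$ and tend to zero.*

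*The thresholds $\gamma_0,\gamma_1>0$ are deterministic, and $\gamma_0$ does not depend on $m$.*

**Proof of Theorem 10.** Decrease $\varepsilon$ to a number $\bar\varepsilon>0$ that is smaller than $D(\bar z)-F^*$ for every spurious $\bar z$. Put $B=2/\delta$. Choose $\zeta\le\bar\varepsilon/2$ and $A\ge1$ that are valid in Theorem 9 for all spurious residuals. That theorem remains true when $A$ is increased.

*Step 1: reaching a plateau.* Consider a flow with $\mathbb E\|w_0\|^2\le B$. For almost every $t$, the Cauchy–Schwarz inequality gives $\mathcal E(\nu_t)^2\le\mathbb E\|w_t\|^2\,\mathbb E\|\dot w_t\|^2$. By Lemma 4,

$$\int_1^\infty\mathcal E(\nu_t)^2\,\frac{dt}t\le L^2.\tag{6}$$

Take $\zeta'$ from Lemma 8, and increase $A$ so that $\zeta'^2\log A>L^2$. Every interval $[t,At]$ with $t\ge1$ then contains a time at which the flow is $\zeta$-near a critical residual.

Equation (6) also shows that $\mathcal E(\nu_t)\to0$ along a sequence of times tending to infinity. Hence $\lim_tF_t=D(\bar z)$ for some critical $\bar z$. This argument works for any finite $B$, and gives:

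$$\text{a flow with a finite second moment that reaches }F\le F^*+\bar\varepsilon\text{ satisfies }F_t\to F^*.\tag{7}$$

*Step 2: crossing all plateaus.* By Lemma 8, there is $\alpha\in(0,1]$ such that, for each spurious $\bar z$, the set $\{V_{\bar z}\le-\alpha\}$ occupies at least a fraction $\alpha$ of the unit sphere. Rotation invariance gives $\pi(V_{\bar z}\le-r)\ge\alpha\,p(r/\alpha)$ for $r>0$. Define

$$t_0=A,\qquad q_i=\tfrac\alpha2\,p(At_i/\alpha),\qquad t_{i+1}=A(t_i+A/q_i).$$

Let $\mathcal I$ be the set of measures $\nu_0$ with second moment at most $B$ that satisfy

$$\nu_0(V_{\bar z}\le-At_i)\ge q_i\qquad\text{for all spurious }\bar z\text{ and }0\le i<k.\tag{8}$$

A flow started in $\mathcal I$ is $\zeta$-near a critical residual $\bar z_0$ at some time in $[1,t_0]$. Suppose that it is $\zeta$-near a spurious $\bar z_i$ at a time in $[1,t_i]$, with $i<k$. By Theorem 9, its objective is below $D(\bar z_i)-\zeta$ at time $t_i+A/q_i$. By Step 1, it is $\zeta$-near a critical $\bar z_{i+1}$ between that time and $t_{i+1}$. This forces $D(\bar z_{i+1})<D(\bar z_i)$.

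There are only $k$ spurious values, so some $\bar z_i$ with $i\le k$ is not spurious. Hence $F_{t_k}\le F^*+\bar\varepsilon/2$, and $F_t\to F^*$ by (7).

*Step 3: sampling the particles.* Since $p(r)\le1/r$, we have $t_{i+1}\le C_0/p(C_0t_i)$ with $C_0=3A^2/\alpha$. Thus $t_k\le T_k(C_0)$.

By Markov's inequality, the second moment of $\nu_0$ exceeds $B$ with probability at most $\delta/2$. Each set in Equation (8) has $\pi$-measure at least $2q_i$. By Chernoff's bound, each of these inequalities fails with probability at most $e^{-mq_i/4}\le e^{-m/(4t_k)}$.

Take $C=4C_0\log(2|\mathcal C|^2/\delta)$. Since $T_k(aC_0)\ge aT_k(C_0)$ for $a\ge1$, we have $T\ge t_k$, and $\nu_0\in\mathcal I$ with probability at least $1-\delta$ when $m\ge T$. This proves the first statement.

*Step 4: discrete time.* The set $\mathcal I$ is closed under weak convergence, because the sets in Equation (8) are closed. Suppose that no $\gamma_0$ guaranteed $F\le F^*+\bar\varepsilon$ at the first iterate after time $T$ for all $\nu_0\in\mathcal I$. Lemma 5 would then give a flow from $\mathcal I$ with $F_T\ge F^*+\bar\varepsilon$, contradicting Step 2. This proves the second statement.

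For the third, let $\mathcal W$ be the set of $m$-particle configurations with $F\le F^*+\bar\varepsilon$. It is compact by Lemma 2. For each $\varepsilon'\in(0,\bar\varepsilon]$, we claim that there is $\gamma(\varepsilon')>0$ with the following property. Every run from $\mathcal W$ with step-sizes at most $\gamma(\varepsilon')$ reaches $F\le F^*+\varepsilon'$ at some time at least $1$, and until then it never exceeds its initial objective by more than $\varepsilon'$.

Indeed, by Lemma 5, counterexamples with vanishing step-sizes would converge along a subsequence to a flow from $\mathcal W$. The objective of this flow decreases to $F^*$ by (7). Locally uniform convergence of the objectives gives a contradiction.

Set $\gamma_1=\min(\gamma_0,\gamma(\bar\varepsilon))$. The run enters $\mathcal W$, and by the claim it returns there at arbitrarily late times. Start from a return after which all step-sizes are at most $\gamma(\varepsilon')$, and apply the claim repeatedly. This gives $\limsup F\le F^*+2\varepsilon'$, where $\varepsilon'$ is arbitrarily small. ∎

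We make three comments on Theorem 10.

First, it covers the initialisation $\mathcal N(0,I_d/d)$ of Follain and Bach, for all inputs, all responses and every $\lambda>0$. One finite width serves for all accuracies, since the limit is exactly $F^*$.

Second, for ReLU networks with $\lambda>0$, the value $F^*$ is the optimum of the convex neural network problem with the variation norm (Bach, 2017). For $\lambda=0$ and distinct inputs that include a constant coordinate, we have $F^*=0$. A wide enough network with Gaussian hidden weights and frozen output signs therefore fits any such data set in the mean-field scaling. The inputs need not be linearly independent.

Third, the degree of homogeneity enters through the bound $V_{\bar z}(w_s)\le V_{\bar z}(w_0)+MLs$. In a $2$-homogeneous model, such as a ReLU network with both layers trained, the motion of a particle commutes with dilations. Distant particles then turn as fast as all the others, and provide no reserve.

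## 4. Lower Bound on Width and Training Time

We now show that the iteration in Equation (2) reflects the behaviour of the algorithm itself. Throughout this section, the problem is BKerNN as in Equation (1). As in Du et al. (2017), the trajectory has to pass a chain of plateaus, each longer than the previous one.

### 4.1 A Data Set with Interacting Wells

The next lemma provides narrow cones $U_1,\dots,U_J$, which we call *wells*. Mass in one well raises the growth rate in the others. For a measure $\nu$, a scale $\chi>0$ and a vector $\beta\in\mathbb R^J$, we write

$$\mu_j=\frac1\chi\int_{U_j}\|w\|\,d\nu,\qquad s=\frac1{J+1}\sum_{j=1}^J\mu_j,\qquad g_j=\beta_j-\mu_j+s.$$

We define $\mu_0$ in the same way from the complement of the wells.

**Lemma 11 (Interacting Wells).** *Let $d,J\ge2$, $\beta\in\mathbb R^J$ and $\xi>0$. There exist a data set with inputs in a plane, with $\lambda=1/n$, constants $\chi,\omega,c_1,c_2,\varepsilon>0$, and closed cones $U_1,\dots,U_J\subset\Gamma$, where distinct wells meet only at $0$, such that the following holds. If $s\le1$ and $\mu_0\le\omega$, then for a step of any size $\gamma$ from $\nu$:*

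1. *Each of the sets $\{0\},\Gamma,U_1,\dots,U_J$ is mapped into itself, and $\|w^+\|\le\|w\|+\gamma$ for all $w$.*
2. *If $w^+$ lies in no well, then $\|w^+\|\le\|w\|-c_1\gamma$, unless $w\notin\Gamma$ and $w^+\in\Gamma$.*
3. *If $w\in U_j$ and $w^+\ne0$, then $\|w^+\|\le\|w\|+c_2(g_j+\xi)\gamma$.*
4. *If $\max_jg_j\ge2\xi$, then $F(\nu)\ge F^*+\varepsilon$.*

We will choose $\beta$ so that well $j+1$ can grow only once well $j$ has filled. While it waits, its particles shrink at a constant speed and are removed by the proximal step. Only the tail of the initialisation survives.

### 4.2 Necessity of the Iterated Tail

**Theorem 12 (Lower Bound).** *For every $d\ge2$, $k\ge1$ and $\delta\in(0,1)$, there are a BKerNN problem with inputs in a plane and constants $c,\varepsilon>0$ with the following property. Let $\pi$ be any law with $\int\|w\|d\pi\le c$, and let $m\le\infty$. With probability at least $1-\delta$, every run with step-sizes at most $c$, however they are chosen, satisfies:*

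1. ***Time.** All iterates before time $T_k(c)$ have $F\ge F^*+\varepsilon$.*
2. ***Width.** If $m\le T_k(c)$, then all iterates have $F\ge F^*+\varepsilon$.*

**Proof of Theorem 12.** Put $J=k+1$, and define

$$\Delta_1=\frac1J,\qquad\Delta_{j+1}=\frac{\Delta_j}{2(J-j)},\qquad s_j=\sum_{l\le j}\Delta_l,\qquad\beta_1=1,\qquad\beta_{j+1}=-\frac{s_{j-1}+s_j}2.$$

Then $0=s_0<\dots<s_J\le1$. Induction on $j$ gives

$$\sum_{l\le j}(\beta_l+s_j)=(J+1)s_j.\tag{9}$$

Thus $s_j$ is the value of $s$ when the first $j$ wells are in equilibrium and the others are empty. Let $\Delta=\Delta_J=\min_j\Delta_j$ and $\xi=\Delta/(8J)$, and apply Lemma 11. Decrease $c_1$ so that $c_1\le\min(1,c_2\Delta/8)$, and choose $c_0>0$ with

$$4c_0\le\min(\chi\omega,\ \chi\xi,\ c_1\chi\Delta/4,\ c_1).$$

Consider first a fixed $\nu_0$ with first moment at most $c_0$ and tail $p_0$, and a run with step-sizes at most $c_0$. For $j\in[J]$, let $t_j\le\infty$ be the time of the first iterate with $s\ge s_{j-1}+\Delta/4$.

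*Step 1: Lemma 11 applies before $t_J$.* Call a step *exceptional* for a particle if the particle enters $\Gamma$, or the union of the wells, during that step. While the lemma applies, each particle has at most two exceptional steps. Up to and including its entry into a well, its norm is therefore at most $\|w_0\|+2c_0$. It follows that $\mu_0\le3c_0/\chi\le\omega$. Since $s\le1$ before $t_J$, induction shows that the lemma applies to all iterates before $t_J$.

For these iterates, Equation (9) gives $\sum_jg_j=s_J-s\ge3\Delta/4$. Some $g_j$ is thus at least $6\xi$, and $F\ge F^*+\varepsilon$. Moreover, the first moment at time $t$ is at most $c_0+t$, so

$$t_1\ge\chi(J+1)\Delta/4-c_0\ge\chi\Delta/2\ge c_0.$$

In the next two steps, we fix $j<J$ with $t_{j+1}<\infty$.

*Step 2: few particles survive in the later wells.* Before $t_j$, every $l>j$ satisfies $g_l\le\beta_{j+1}+s\le-\Delta/4$. Consider a non-zero particle that lies in such a well at time $t_{j+1}$. It has visited neither $0$ nor another well. It therefore lost at least $c_1\gamma$ in each non-exceptional step before $t_j$. Since it is non-zero,

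$$\|w_0\|\ge c_1t_j-4c_0\ge c_1t_j/2\ge c_0t_j.$$

Its norm at time $t_{j+1}$ is at most $\|w_0\|+t_{j+1}$. At that time, we obtain

$$\sum_{l>j}\mu_l\le\xi+\frac{t_{j+1}\,p_0(c_0t_j)}\chi.\tag{10}$$

*Step 3: the earlier wells do not overshoot.* For $l\le j$, put $\bar\mu_l=\beta_l+s_j+\Delta/4+\xi$, which exceeds $\xi$. Before $t_{j+1}$, the inequality $\mu_l\ge\bar\mu_l$ implies $g_l\le-\xi$, in which case no particle of $U_l$ grows.

Consider the last iterate before $t_{j+1}$ with $\mu_l<\bar\mu_l$. It exists, because this inequality holds initially. Particles that are then in $U_l$ gain at most $c_0$ in the next step, and nothing afterwards until $t_{j+1}$. Particles that enter later have norm at most $\|w_0\|+2c_0$ and do not grow. At time $t_{j+1}$, we conclude that

$$\mu_l\le\bar\mu_l+4c_0/\chi\le\beta_l+s_j+\Delta/4+2\xi.$$

We sum over $l\le j$, add Equation (10), and use Equation (9). This gives

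$$(J+1)\Big(s_j+\frac\Delta4\Big)\le(J+1)s_j+\frac{j\Delta}4+(2j+1)\xi+\frac{t_{j+1}\,p_0(c_0t_j)}\chi.$$

As $j\le J-1$, it follows that $t_{j+1}p_0(c_0t_j)\ge\chi\Delta/4\ge c_0$. Whether or not $t_{j+1}$ is finite, we have shown that

$$t_{j+1}\ge c_0/p_0(c_0t_j).\tag{11}$$

*Step 4: sampling the particles.* Put $c=c_0\delta/(2k)$ and $T_i=T_i(c)$. By Markov's inequality, with probability at least $1-\delta$, the first moment of $\nu_0$ is at most $c_0$ and

$$p_0(cT_i)\le(c_0/c)\,p(cT_i)\qquad\text{for }0\le i<k.$$

Equation (11) then gives $t_{i+1}\ge T_i$ by induction, so $t_J\ge T_k$. This proves the first statement, and also the second when $T_k=\infty$.

If $m\le T_k<\infty$, then $p_0(cT_{k-1})\le c_0/T_k<1/m$. Since $p_0$ takes values in multiples of $1/m$, this quantity is zero. Equation (11) gives $t_J=\infty$. ∎

### 4.3 Comparison of Initialisations

Let $\pi$ be a fixed rotation-invariant law dilated by a factor $\sigma\to0$. For fixed $k\ge1$ and $C>0$, Equation (2) gives the following values.

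| Initialisation | Tail for $r\gg\sigma$ | Iterated tail $T_k(C)$ |
|---|---|---|
| Bounded support | $0$ | $\infty$ |
| Gaussian | $\exp(-\Theta(r^2/\sigma^2))$ | $\exp(\cdots\exp(\Theta(\sigma^{-2}))\cdots)$, with $k$ exponentials |
| Student, $a>2$ degrees of freedom | $\Theta((\sigma/r)^a)$ | $\Theta\big(\sigma^{-(a+a^2+\dots+a^k)}\big)$ |

By Theorem 10, the last column suffices on each data set for some $k$. By Theorem 12, it is necessary on some data set for each $k$. The two bounds match in this sense; we do not claim that the data set of Theorem 12 has exactly $k$ spurious values. No law avoids a polynomial of growing degree, since a first moment $\sigma$ implies $p(r)\le\sigma/r$ and hence $T_k(c)\ge c(c^2/\sigma)^k$.

The small scale is only a normalisation. Dividing $Y$, $\lambda$, the particles and the step-sizes by $\sigma$ leaves all residuals unchanged and divides $F$ by $\sigma$. The table therefore also describes a fixed law, such as $\mathcal N(0,I_d/d)$, when $Y$ and $\lambda$ are of order $1/\sigma$. This yields the following characterisation.

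**Corollary 13 (Unbounded Support Is Necessary and Sufficient).** *Let $d\ge2$, and let $\pi$ be rotation-invariant with a finite second moment. If its support is unbounded, then sufficiently wide BKerNN reaches any accuracy on any data set, with high probability and small enough steps. If its support is bounded, there is a data set on which the objective stays a fixed amount above $F^*$, at every width and for all small enough steps.*

In the bounded case, failure is certain. After rescaling, every possible $\nu_0$ has first moment at most $c_0$ and satisfies $p_0(c_0^2)=0$, so Equation (11) gives $t_2=\infty$. This includes the uniform law on a sphere, which is the standard initialisation in the smooth $2$-homogeneous theory.

## 5. Conclusion

We have shown that the homogeneity of the Brownian kernel leads to global convergence on every data set, provided that the initialisation is unbounded. The piecewise linear structure, which had been the obstacle to a proof, leaves only finitely many plateaus and prevents the residual from drifting along them. The tail of the initialisation controls the cost of leaving each plateau. In the worst case, polynomial tails replace a tower of exponentials by a polynomial in the inverse scale.

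Our constants depend on the data and are not explicit, so the results do not give a running time that is polynomial in $n$ and $d$. The upper bound uses small step-sizes rather than backtracking. It also does not cover the variable and feature penalties of Follain and Bach, which are not linear in $\nu$. It would be useful to know how many plateaus are met on random data.

## Appendix A. Proofs of the Lemmas

### A.1 Proofs of Section 2 Lemmas

**Proof of Lemma 2.** The function maximised in Definition 1 is $2\kappa$-strongly concave, which gives Equation (3). Taking $z=0$ gives the second inequality. Now write $z=z(\nu)$ and $z'=z(\nu')$. Applying Equation (3) to $(\nu',z)$ and to $(\nu,z')$ yields

$$\int V_z\,d(\nu'-\nu)+\kappa\|z-z'\|^2\le F(\nu')-F(\nu)\le\int V_{z'}\,d(\nu'-\nu)-\kappa\|z-z'\|^2.\tag{12}$$

When first moments are bounded, $V_z$ and $V_{z'}$ have a common Lipschitz constant $M$. Both $|F(\nu')-F(\nu)|$ and $\kappa\|z-z'\|^2$ are then at most $M\,W_1(\nu,\nu')$. ∎

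**Proof of Lemma 4.** Let $f$ be $R$ or one of the $\psi_e$. At almost every $t$, the path and its composition with $f$ are differentiable. For $g\in\partial f(w_t)$, the function $r\mapsto f(w_r)-g^\top w_r$ is minimal at $r=t$. Hence $\frac d{dt}f(w_t)=g^\top\dot w_t$, and the first claim follows by linearity.

By Equation (12), $F_t$ is locally Lipschitz. By Fubini's theorem, for almost every $t$, the first claim and the inclusion in Definition 3 hold almost surely. For such a $t$, apply Equation (12) to $\nu_t$ and $\nu_{t+h}$, drop the quadratic terms, and divide by $h$. The Lipschitz constant of $V_{z_{t+h}}-V_{z_t}$ tends to zero as $h\downarrow0$. By dominated convergence, both bounds tend to $-\mathbb E\|\dot w_t\|^2$. This proves the second claim.

Finally, $F_0\le\max D+\int V_{z_0}d\nu_0$ is bounded in terms of $B$. Since $\kappa\|z_t\|^2\le F_t\le F_0$, the residuals and the speeds are bounded for all times. The second claim and the Cauchy–Schwarz inequality give $\mathbb E\|w_t\|^2\le2B+2tF_0$. ∎

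**Proof of Lemma 5.** The optimality condition of the proximal step reads

$$\frac{w-w^+}\gamma\in\partial R(w^+)+\sum_eb_e(z(\nu))\,\partial\psi_e(w).\tag{13}$$

Speeds are thus at most $C(1+\int\|w\|d\nu)$. By Grönwall's lemma, the interpolated paths are uniformly Lipschitz on each bounded interval. Their laws are tight by the Arzelà–Ascoli theorem. By Skorokhod's representation, we may assume that a subsequence converges almost surely and locally uniformly.

The second-moment bound makes the convergence of the marginals locally uniform in $W_1$. By Lemma 2, the residuals and objectives also converge locally uniformly. Along almost every sequence of paths, the bounded derivatives converge weakly in $L^1$ on bounded intervals.

We now use the convergence theorem of Aubin and Cellina (1984, Section 1.4). It states that, for an upper semicontinuous map $G$ with compact convex values, the inclusions $y_i(t)\in G(x_i(t))$ pass to the limit almost everywhere if $x_i\to x$ almost everywhere and $y_i\to y$ weakly in $L^1$. The right-hand side of Equation (13) is such a map of $(w^+,w,z)$. The limit is therefore a flow. ∎

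### A.2 Proofs of Section 3 Lemmas

**Proof of Lemma 6.** Let $E_w$ be the subspace orthogonal to all $u_e$ with $u_e^\top w=0$, and define

$$\eta(w,z)=\max_{v\in E_w,\ \|v\|\le1}\Big\{-R(v)-\sum_{e:\,u_e^\top w>0}b_e(z)\,u_e^\top v\Big\}\ge0.$$

This depends on $w$ only through the signs of the $u_e^\top w$. The set $S(\bar z)=\{w:\eta(w,\bar z)>0\}$ is therefore a union of sign classes, and there are finitely many such unions. Taking $v=w/\|w\|$ shows that it contains $\{V_{\bar z}<0\}$.

Every $g_0\in\partial R(w)$ satisfies $g_0^\top v\le R(v)$ for all $v$. For $g\in\mathcal A(w,z)$ and $v\in E_w$, the number $-g^\top v$ is thus at least the expression in braces. Hence $\|g\|\ge\eta(w,z)$.

Let $2\eta$ be the smallest positive value of $\eta(\cdot,\bar z)$, with $\eta=1$ if there is none. Choose $\rho$ so that $\sum_e|b_e(z)-b_e(\bar z)|\,\|u_e\|\le\eta$ whenever $\|z-\bar z\|\le\rho$. This sum bounds both the Lipschitz constant of $V_z-V_{\bar z}$ and $|\eta(w,z)-\eta(w,\bar z)|$. ∎

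**Proof of Lemma 8.** By homogeneity, $g^\top w=V_z(w)$ for every $g\in\mathcal A(w,z)$. Therefore

$$|F(\nu)-D(z(\nu))|\le\mathcal E(\nu).\tag{14}$$

Along a sequence defining a critical $\bar z$, we obtain $F(\nu^i)\to D(\bar z)$, so $D(\bar z)\ge F^*$. If $V_{\bar z}\ge0$ everywhere, Equation (3) gives $F^*\ge D(\bar z)$. This proves the third claim.

Equation (14) and Lemma 2 give $\kappa\|z(\nu)\|^2\le\max D+\mathcal E(\nu)$. Any sequence with $\mathcal E(\nu^i)\to0$ thus has a subsequence whose residuals converge to a critical $\bar z$. This subsequence is eventually $\zeta$-near $\bar z$, which proves the second claim.

For the first claim, it suffices to show that $\bar z\mapsto S(\bar z)$ is injective on $\mathcal C$. Suppose that $S(\bar z)=S(\bar z')=S$, and let $\nu^i$ be a sequence defining $\bar z'$. Lemma 6 at $\bar z'$ gives $\int_S\|w\|d\nu^i\le\mathcal E(\nu^i)/\eta\to0$. Since $V_{\bar z}\ge0$ outside $S$, we have $\liminf_i\int V_{\bar z}d\nu^i\ge0$. Equation (3) yields

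$$D(\bar z')\ge D(\bar z)+\kappa\|\bar z-\bar z'\|^2.$$

Exchanging the two residuals and adding the inequalities gives $\bar z=\bar z'$. ∎

### A.3 Proof of Lemma 11

For $z\in\mathcal Z$, define

$$a(w,z)=-\sum_{i<l}z_iz_l\operatorname{sign}\big(w^\top(x_i-x_l)\big)(x_i-x_l).$$

This is odd in $w$, and $a(w,z)^\top w=z^\top K^{(w)}z$. With $a=a(w,z(\nu))$, Equation (4) becomes $w^+=(1-\gamma/\|w+\gamma a\|)_+(w+\gamma a)$. Thus $w^+$ is a non-negative combination of $w$ and $a$. If $w^+\ne0$ and $\theta=w^+/\|w^+\|$, then

$$\|w^+\|=\theta^\top(w+\gamma a)-\gamma\le\|w\|+\gamma(a^\top\theta-1).\tag{15}$$

We choose parameters $\varrho,Q,\omega,\chi$ in this order. Let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors, and put

$$\Gamma^+=\{w:\mathbf e_1^\top w\ge\|w\|/\sqrt2\},\qquad\Gamma=\Gamma^+\cup(-\Gamma^+).$$

*Step 1: a residual with $J$ equal peaks.* For small $\varrho>0$, define

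$$\tau_j=\varrho(2j-J-1),\qquad\theta_j=\sqrt{1-\tau_j^2}\,\mathbf e_1+\tau_j\mathbf e_2\quad(j\le J),\qquad v_j=\frac{\theta_{j+1}-\theta_j}{2\varrho}\quad(j<J).$$

All the $v_j$ have second coordinate $1$. The base inputs are $0$, the $v_j$, and $\pm\ell\mathbf e_1$. Let $z^0$ take the value $-1$ at the origin, $\varrho$ at each $v_j$, and $\varsigma=(1-(J-1)\varrho)/2$ at $\pm\ell\mathbf e_1$. Its entries sum to zero. We fix $\ell$ by

$$2\varsigma^2\ell=\sqrt{1-\tau_1^2}+\varrho^2\sum_{i<j}\|v_i-v_j\|.$$

Then $v_j=\mathbf e_2+O(\varrho)$, $\varsigma=\frac12+O(\varrho)$ and $\ell=2+O(\varrho)$, with constants depending only on $J$.

The three inputs on the first axis contribute $2\varsigma(1-\varsigma)\ell\operatorname{sign}(\mathbf e_1^\top w)\mathbf e_1$ to $a(w,z^0)$. All other pairs contribute $O(\varrho)$. For small $\varrho$, we therefore have

$$\|a(w,z^0)-\operatorname{sign}(\mathbf e_1^\top w)\,\mathbf e_1\|\le1/20\qquad\text{for all }w.\tag{16}$$

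For non-zero $w\in\Gamma^+$, we have $|w^\top v_j|<\ell\,\mathbf e_1^\top w$. The pairs other than $\{0,v_j\}$ then contribute

$$\Big(2\varsigma\ell-2\varsigma^2\ell-2(J-1)\varsigma\varrho\ell-\varrho^2\sum_{i<j}\|v_i-v_j\|\Big)\mathbf e_1=\sqrt{1-\tau_1^2}\,\mathbf e_1=\frac{\theta_1+\theta_J}2.$$

Adding the remaining pairs gives

$$a(w,z^0)=\frac{\theta_1+\theta_J}2+\frac12\sum_{j<J}\operatorname{sign}\big(w^\top(\theta_{j+1}-\theta_j)\big)(\theta_{j+1}-\theta_j).$$

The sequence $j\mapsto w^\top\theta_j$ is strictly concave, so this expression telescopes. It equals the $\theta_j$ that maximises $w^\top\theta_j$, or the midpoint of two maximisers. In particular, $a(w,z^0)=\theta_j$ for $w$ near $\theta_j$, and $z^{0\top}K^{(\theta_j)}z^0=1$.

*Step 2: coupling the peaks.* Let $\phi_j(x)=-\frac12\sum_iz_i^0|\theta_j^\top(x-x_i)|$, where the sum runs over the base inputs. Since the weights sum to zero, we may subtract $|\theta_j^\top x|$ from each absolute value. This gives, uniformly in $x$,

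$$\phi_j(x)=-\varsigma\big(\ell\,\mathbf e_1^\top\theta_j-|\theta_j^\top x|\big)_++O(\varrho)=-\big(1-|\theta_j^\top x|/2\big)_++O(\varrho).$$

Put $\bar x_0=3\mathbf e_1$. For $j\in[J]$, choose $\bar x_j$ in the plane and orthogonal to $\theta_j$, long enough that $|\theta_l^\top\bar x_j|\ge2$ for $l\ne j$. Then $\phi_l(\bar x_j)=-\mathbf 1_{j=l}+O(\varrho)$ for $0\le j\le J$.

Add $Q$ copies of each of $\bar x_0,\dots,\bar x_J$ to the inputs, and extend $z^0$ by zero. This leaves $a(\cdot,z^0)$ unchanged. The vector $\Phi_j=\Pi K^{(\theta_j)}z^0$ is the centred vector of values of $\phi_j$ at the inputs. Hence

$$G_{jl}:=\frac{\Phi_j^\top\Phi_l}Q=\mathbf 1_{j=l}-\frac1{J+1}+O(\varrho+1/Q).$$

The limiting matrix is positive definite. Fix $\varrho$ and $Q$ so that $G$ is invertible and each error is at most $\xi/(2J+2)$. There is then a vector $y$ in the span of the $\Phi_j$ with $\Phi_j^\top y=Q\beta_j$ for all $j$. We take $Y=z^0+\chi y$, which is centred, and $\lambda=1/n$.

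*Step 3: the wells.* Let $U_j^+$ be the closed convex cone of vectors at angle at most $\omega$ from $\theta_j$, and let $U_j=U_j^+\cup(-U_j^+)$. For small $\omega$, the wells lie in $\Gamma$ and meet only at $0$. Moreover, every non-zero $w\in U_j^+$ satisfies $a(w,z^0)=\theta_j$, and $w^\top(x_i-x_l)$ has the sign of $\theta_j^\top(x_i-x_l)$ whenever the latter is non-zero. For such $w$,

$$a(w,z)^\top\theta_j=z^\top K^{(\theta_j)}z\qquad\text{for all }z\in\mathcal Z.\tag{17}$$

*Step 4: expansion of the residual.* Assume that $s\le1$ and $\mu_0\le\omega$. From now on, implicit constants do not depend on $\nu$, $\omega$ or $\chi$. The map $w\mapsto K^{(w)}$ is even, positively homogeneous and Lipschitz, so $K_\nu=\chi\big(\sum_j\mu_jK^{(\theta_j)}+O(\omega)\big)$. Consequently,

$$z:=z(\nu)=(I+\Pi K_\nu\Pi)^{-1}Y=z^0+\chi\Big(y-\sum_j\mu_j\Phi_j+O(\omega+\chi)\Big),$$

$$z^\top K^{(\theta_j)}z=1+2Q\chi\Big(\beta_j-\sum_lG_{jl}\mu_l+O(\omega+\chi)\Big).$$

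We also have $a(w,z)=a(w,z^0)+O(\chi)$ uniformly in $w$. By Equation (17), $\|a(w,z)\|=z^\top K^{(\theta_j)}z+O(\chi^2)$ on $U_j\setminus\{0\}$.

By Step 2, $\beta_j-\sum_lG_{jl}\mu_l$ is within $\xi/2$ of $g_j$. Put $c_2=2Q\chi$. Taking $\omega$ and then $\chi$ small enough, we obtain

$$z^\top K^{(\theta_j)}z\ge1+c_2(g_j-\xi),\qquad\|a(w,z)\|\le1+c_2(g_j+\xi)\quad\text{on }U_j\setminus\{0\}.\tag{18}$$

*Step 5: the four claims.* Decrease $\chi$ so that Equation (16) holds for $z$ with the bound $1/10$, and so that $a(\cdot,z)$ maps each $U_j^+$ into itself. It then also maps $\Gamma^+$ into itself, and $a(0,z)=0$. Convexity of these cones and oddness give the invariance in the first claim. The bound on the norm follows from Equation (15) and $\|a\|\le2$.

For the second claim, let $\theta=w^+/\|w^+\|$. If $w^+\notin\Gamma$, then $a^\top\theta\le1/\sqrt2+1/10<0.9$. If $w\in\Gamma^+$ and $w^+$ lies in no well, then $a(w,z^0)$ is in the convex hull of the $\theta_j$, so $a^\top\theta\le\cos\omega+O(\chi)$. The case $w\in-\Gamma^+$ is symmetric. For small $\chi$, Equation (15) gives the claim with $c_1=\min(0.1,(1-\cos\omega)/2)$.

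The third claim follows from Equations (15) and (18).

For the fourth, suppose that $g_j\ge2\xi$. Let $\nu^r$ be the equal mixture of $\nu$ dilated by $2$ and the point mass at $2r\theta_j$, for $r\ge0$. Its kernel is $K_\nu+rK^{(\theta_j)}$, and its first moment exceeds that of $\nu$ by $r$. The function $r\mapsto F(\nu^r)$ equals $F(\nu)$ at zero, where its derivative is $1-z^\top K^{(\theta_j)}z\le-c_2\xi$. Its second derivative is at most $H=2\|Y\|^2\max_l\|K^{(\theta_l)}\|_{\rm op}^2$. Hence $F^*\le F(\nu)-\varepsilon$ with $\varepsilon=(c_2\xi)^2/(2H)$. ∎
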